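# ON THE RATES OF CONSISTENCY OF THE MAXIMUM PENALIZED LIKELIHOOD DENSITY ESTIMATOR IN ONE DIMENSION

Claude

*Autonomous unpublished manuscript*

A short proof is given of Silverman's theorem on the uniform, mean square and Sobolev rates of consistency of the penalized likelihood estimator of a log density. The domain is a circle or a bounded interval, the penalty has order $m$, and the log density has $2m$ square integrable derivatives. On an interval the log density must also satisfy the natural boundary conditions. These are missing from the original statement, which is shown to be false without them. If the smoothing parameter satisfies $\lambda\to0$ and $n\lambda^{1/m}\to\infty$, all three rates follow from one application of a convexity lemma, with no eigenfunction expansion and no linear approximation to the estimator. The mean square rate is shown to be exact whenever the true density has non-zero penalty.

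*AMS subject classifications.* Primary 62G07; secondary 62G20, 46E35.

*Key words and phrases.* Density estimate, penalized likelihood, roughness penalty, convexity, Sobolev inequality, rates of consistency, natural boundary conditions.

## 1. Introduction.

Silverman (1982) modified the roughness penalty method of Good and Gaskins (1971) by applying the penalty to the logarithm of the density. His main result, Theorem 8.1, gives rates of consistency in three norms. The proof finds the order of the eigenvalues of the penalty, expands a linear approximation to the estimator in eigenfunctions, and compares that approximation with the estimator through a third, truncated, minimization problem.

Later treatments keep much of this structure. Cox and O'Sullivan (1990) linearize the systematic and random errors in turn, in a scale of Hilbert spaces. Gu and Qiu (1993) and Gu (2013, Chapter 9) give a more elementary argument. It still uses eigenvalues and a linear approximation, and it takes as a hypothesis that the estimate lies in a region where the curvature of the likelihood is controlled. Huang and Su (2021) use convexity in place of linearization, but they work in finite dimensional spline spaces and bound the random error through eigenvalues. Marteau-Ferey, Ostrovskii, Bach and Rudi (2019) bound the excess risk for self-concordant losses penalized by a squared Hilbert norm. Their bias is a dual norm of the gradient and their analysis is confined to an ellipsoid on which the loss is nearly quadratic. Both ideas are used below.

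In this paper Silverman's three bounds are deduced from a single estimate of the gradient of the penalized likelihood at one non-random point. The tools are known. The scaled norm and the two lemmas of Section 3 are, in the regression setting, those of Eggermont and LaRiccia (2006, Section 2); Kalogridis (2020) applies the same norm to M-type smoothing splines. The lemma of Section 4 is a version of the convexity argument expounded by Hjort and Pollard (1993). Shifting the point of comparison by an approximation to the bias is familiar in Tikhonov regularization (Engl, Hanke and Neubauer, 1996). The contribution here is to combine these devices so that nothing else is needed for the upper bounds, and to read a matching lower bound directly from the likelihood equation. The only results quoted are two textbook Sobolev inequalities, standard Hilbert space theory and, for the lower bound, the Efron–Stein inequality.

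Theorem 8.1 needs two qualifications to be true. First, on a non-periodic interval its rates require the natural boundary conditions. Silverman warns, after his Lemma 5.3, that this case needs care, but his theorem does not include the conditions. Second, the squared bias term in the mean square rate is absent when the true density has zero penalty, so exactness of that term must exclude this case. Subject to these corrections the whole theorem is proved, under weaker conditions on the smoothing parameter and with a slightly better uniform rate.

Section 2 fixes the notation. The upper bounds are proved in Sections 3 to 5 and the lower bound in Section 6. Section 7 shows that the boundary conditions are necessary, and that the consistency assertions of Theorem 8.1 survive without them.

## 2. Definitions and assumptions.

Let $\Omega$ be either $[0,1]$ or the circle obtained by identifying its ends. Any bounded univariate domain is reduced to one of these by an affine change of variable, which alters the coefficients of the penalty and adds a constant to every log density. Let $S$ be the Sobolev space $H^m(\Omega)$, $m\ge1$. On the circle, all Sobolev spaces consist of periodic functions. For constants $c_1,\dots,c_m$ with $c_m\ne0$, put

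$$Dv=\sum_{k=1}^m c_kv^{(k)},\qquad [v,w]=\int Dv\,Dw .$$

The observations $X_1,\dots,X_n$ are independent with density $f_0=e^{g_0}$. The estimate $\hat g$ is the minimizer over $S$ of

$$A(g)=\tfrac12\lambda[g,g]+\int e^g-n^{-1}\sum_i g(X_i),$$

where $\lambda=\lambda_n>0$ is non-random. The functional $A$ is continuous and strictly convex, and its derivative is

$$A'(g)v=\lambda[g,v]+\int(e^g-f_0)v-Z(v),\qquad Z(v)=n^{-1}\sum_i v(X_i)-\int vf_0. \tag{2.1}$$

The equation $A'(\hat g)1=0$ gives $\int e^{\hat g}=1$, so $\hat g$ also maximizes the penalized likelihood among log densities. We shall show that $\hat g$ exists with probability tending to one, and statements about it refer to that event.

*It is assumed throughout that $g_0\in H^{2m}(\Omega)$.* In particular $f_0$ is bounded above and away from zero. Let $L=D^*D$, where $D^*=\sum(-1)^kc_k(d/dx)^k$. Integration by parts gives

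$$[g_0,v]=\int v\,Lg_0+B(v)\qquad(v\in S), \tag{2.2}$$

where $B(v)$ is a linear combination of the values $v^{(k)}(0)$ and $v^{(k)}(1)$, $0\le k<m$. On the circle $B=0$ automatically. On the interval, inspecting the coefficients of $v^{(m-1)},v^{(m-2)},\dots$ in turn shows that $B=0$ if and only if $g_0$ satisfies the *natural boundary conditions*

$$(Dg_0)^{(k)}(0)=(Dg_0)^{(k)}(1)=0,\qquad 0\le k<m. \tag{2.3}$$

Write $h=\lambda^{1/2m}$ and

$$\|v\|_2^2=\int v^2,\qquad \|v\|_S^2=[v,v]+\int v^2f_0,\qquad \|v\|_\lambda^2=\int v^2+\lambda[v,v].$$

For a linear functional $\ell$ on $S$, let $\|\ell\|_*=\sup\{|\ell(v)|:\|v\|_\lambda\le1\}$. The letters $c$ and $C$ denote positive constants which do not depend on $n$ or $\lambda$ and may change from line to line. We always take $\lambda\le 1$ small enough for Lemma 3.1 to apply.

## 3. Two preliminary bounds.

We use the following standard inequalities (Adams, 1975, Chapters IV and V). For $w\in H^m(0,1)$,

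$$\|w\|_{H^m}\le C(\|w\|_2+\|w^{(m)}\|_2),\qquad \sup|w^{(k)}|\le C\|w\|_{H^m}\quad(0\le k<m). \tag{3.1}$$

**LEMMA 3.1.** *There is a constant $K$ such that, for all sufficiently small $\lambda$, the space $S$ is a Hilbert space under $\|\cdot\|_\lambda$ and*

$$\sup|v^{(k)}|\le Kh^{-k-1/2}\|v\|_\lambda\qquad(v\in S,\ 0\le k<m).$$

PROOF. Given $[a,a+h]\subset[0,1]$, put $w(t)=v(a+ht)$ for $0\le t\le1$. The function $h^m(Dv)(a+ht)$ differs from $c_mw^{(m)}(t)$ by $\sum_{k<m}c_kh^{m-k}w^{(k)}(t)$, whose $L^2$ norm is at most $Ch\|w\|_{H^m}$. For small $h$ this term can be absorbed in the left side of the first inequality of (3.1), giving

$$\|w\|_{H^m}^2\le Ch^{-1}\int_a^{a+h}\{v^2+\lambda(Dv)^2\}.$$

The second inequality of (3.1) now gives the stated bound. Summing over finitely many intervals which cover $[0,1]$ shows that, for fixed $\lambda$, the norm $\|\cdot\|_\lambda$ is equivalent to the $H^m$ norm. ∎

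**LEMMA 3.2.** $E\|Z\|_*^2\le K^2/(nh)$.

PROOF. Let $(e_j)$ be any orthonormal basis for $\|\cdot\|_\lambda$. The sum $\sum e_j(x)^2$ is the squared norm of the functional $v\mapsto v(x)$, and so is at most $K^2/h$. Hence

$$E\|Z\|_*^2=\sum_j EZ(e_j)^2\le n^{-1}\int\sum_j e_j^2f_0\le K^2/(nh). \qquad ∎$$

## 4. Closeness of the estimate to a point of small gradient.

The next lemma is deterministic, and is the only place in the proof of the upper bounds where the definition of $\hat g$ is used. Put $\kappa=\frac12e^{-2}\min f_0$, so that $\kappa<\frac12$.

**LEMMA 4.1.** *Suppose that $g\in S$, $\sup|g-g_0|\le1$ and $\|A'(g)\|_*<\kappa h^{1/2}/K$. Then $A$ has a unique minimizer $\hat g$, and*

$$\|\hat g-g\|_\lambda\le\kappa^{-1}\|A'(g)\|_*.$$

PROOF. On the ball $\|v\|_\lambda\le h^{1/2}/K$ we have $\sup|v|\le1$ by Lemma 3.1, and hence $e^g(e^v-1-v)\ge\kappa v^2$. On this ball, therefore,

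$$\begin{aligned}A(g+v)-A(g)&=A'(g)v+\tfrac12\lambda[v,v]+\int e^g(e^v-1-v)\\&\ge\|v\|_\lambda\{\kappa\|v\|_\lambda-\|A'(g)\|_*\}.\end{aligned}$$

A continuous convex function on a Hilbert space attains its minimum over a closed ball. At the minimizing $v$ the left side is not positive, so $\|v\|_\lambda\le\kappa^{-1}\|A'(g)\|_*<h^{1/2}/K$. Thus the minimum is interior, and by strict convexity $g+v$ is the unique global minimizer. ∎

## 5. The main consistency results.

**THEOREM 5.1.** *Suppose that $g_0\in H^{2m}(\Omega)$, and that either $\Omega$ is the circle or (2.3) holds. Suppose that $\lambda\to0$ and $n\lambda^{1/m}\to\infty$. Then $\hat g$ exists and is unique with probability tending to one, and*

$$\sup|\hat g-g_0|^2=O_p(n^{-1}\lambda^{-1/m}+\lambda^{(4m-1)/2m}), \tag{5.1}$$

$$\int(\hat g-g_0)^2f_0=O_p(n^{-1}\lambda^{-1/2m}+\lambda^2), \tag{5.2}$$

$$\|\hat g-g_0\|_S^2=O_p(n^{-1}\lambda^{-(2m+1)/2m})+o_p(\lambda). \tag{5.3}$$

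*In particular $\hat g$ is uniformly consistent, and it is consistent in Sobolev norm if $n\lambda^{(2m+1)/2m}\to\infty$.*

REMARKS. Silverman obtains (5.1) with an extra factor $\lambda^{-\varepsilon}$, assuming $n^{m-\delta}\lambda\to\infty$ for some $\delta>0$. For (5.2) he assumes $n^{2m/3-\delta}\lambda\to\infty$, and for (5.3) he assumes $n\lambda^{(2m+1)/2m}\to\infty$. Each of these conditions implies $n\lambda^{1/m}\to\infty$.

PROOF. Let $\psi=Lg_0/f_0$, which is in $L^2$. Since $B=0$, we have $[g_0,v]=\int\psi vf_0$ for all $v\in S$. Since $S$ is dense in $L^2$, we can choose non-random $\phi=\phi_\lambda$ in $S$ with

$$\|\phi-\psi\|_2\to0,\qquad \|\phi\|_{H^m}\le\lambda^{-1/4}.$$

Put $g_\lambda=g_0-\lambda\phi$, and note that $\sup|\lambda\phi|=O(\lambda^{3/4})$. By (2.1),

$$A'(g_\lambda)v=\int(e^{-\lambda\phi}-1+\lambda\psi)\,vf_0-\lambda^2[\phi,v]-Z(v).$$

The bracket in the integral equals $\lambda(\psi-\phi)+O(\lambda^{3/2})$ uniformly on $\Omega$, so its $L^2$ norm is $o(\lambda)$. Also

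$$\lambda^2|[\phi,v]|\le\lambda^{3/2}[\phi,\phi]^{1/2}\|v\|_\lambda\le C\lambda^{5/4}\|v\|_\lambda.$$

By Lemma 3.2, therefore, $\|A'(g_\lambda)\|_*=O_p\{(nh)^{-1/2}\}+o(\lambda)$. This is $o_p(h^{1/2})$, because $nh^2\to\infty$ and $\lambda=h^{2m}$. Hence Lemma 4.1 applies with probability tending to one, and gives

$$\|\hat g-g_\lambda\|_\lambda=O_p\{(nh)^{-1/2}\}+o(\lambda). \tag{5.4}$$

Since $\|\phi\|_\lambda$ is bounded, $\|\hat g-g_0\|_\lambda^2=O_p\{(nh)^{-1}+\lambda^2\}$. This contains (5.2), and Lemma 3.1 turns it into (5.1). Finally, by (5.4),

$$\|\hat g-g_0\|_S\le C\lambda^{-1/2}\|\hat g-g_\lambda\|_\lambda+\lambda\|\phi\|_S=O_p\{(nh\lambda)^{-1/2}\}+o(\lambda^{1/2}),$$

which is (5.3). ∎

## 6. Exactness of the mean square rate.

The remaining assertion of Silverman's theorem is that the rate (5.2) is attained. We prove this in the sense that a lower bound of the same order holds with probability tending to one.

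**THEOREM 6.1.** *Under the conditions of Theorem 5.1 there is a constant $c>0$ such that*

$$P\Big\{\int(\hat g-g_0)^2f_0\ge c\big(n^{-1}\lambda^{-1/2m}+\lambda^2[g_0,g_0]^2\big)\Big\}\to1.$$

REMARKS. Thus (5.2) is exact if $[g_0,g_0]>0$. If $[g_0,g_0]=0$, then $A'(g_0)=-Z$, and Lemmas 3.2 and 4.1 give (5.2) without the term $\lambda^2$. The exact order is then $n^{-1}\lambda^{-1/2m}$.

The proof uses the Efron–Stein inequality in the form given by Steele (1986). If $T$ is a square integrable function of independent observations, and $T_i$ is obtained by replacing the $i$th observation with an independent copy, then $\operatorname{var}T\le\frac12\sum_iE(T-T_i)^2$. Its use for $L^1$ errors in density estimation is due to Devroye (1987).

PROOF. Put $u=\hat g-g_0$ and $Y(v)=Z(v)-\lambda[g_0,v]$. The equation $A'(\hat g)v=0$ reads

$$Y(v)=\lambda[u,v]+\int(e^u-1)vf_0. \tag{6.1}$$

If $v=g_0$, or if $v$ is smooth with compact support in $(0,1)$, then $[u,v]=\int uLv$. For such $v$, on the event $\sup|u|\le1$, whose probability tends to one,

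$$|Y(v)|\le C\int|u|\,(|v|+\lambda|Lv|). \tag{6.2}$$

Taking $v=g_0$ accounts for the bias:

$$\lambda[g_0,g_0]\le C\|u\|_2+O_p(n^{-1/2}). \tag{6.3}$$

For the random error, fix a smooth non-zero $\chi$ with compact support in $(0,1)$ and $0\le\chi\le1$. Put $v_j(x)=\chi(x/h-j)$ for $0\le j<\lfloor1/h\rfloor$. The $v_j$ have disjoint supports, and $\lambda|Lv_j|\le C$ because $L$ has order $2m$. Summing (6.2) over $j$ gives, on the same event,

$$T:=\sum_j|Y(v_j)|\le C\|u\|_2. \tag{6.4}$$

Let $\sigma_j^2=EZ(v_j)^2=n^{-1}\operatorname{var}v_j(X_1)$. For small $h$ we have $\sigma_j^2\ge ch/n$, uniformly in $j$. Since $0\le v_j\le1$ and $nh\to\infty$, for large $n$

$$EZ(v_j)^4\le3\sigma_j^4+n^{-2}\sigma_j^2\le4\sigma_j^4.$$

Hölder's inequality then gives $E|Z(v_j)|\ge\sigma_j^3/\{EZ(v_j)^4\}^{1/2}\ge\sigma_j/2$. As $Z(v_j)=Y(v_j)-EY(v_j)$, it follows that $E|Y(v_j)|\ge\sigma_j/4$, and so $ET\ge c(nh)^{-1/2}$.

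Changing one observation changes $T$ by at most $2/n$, so $\operatorname{var}T\le2/n$. Adding (6.3) and (6.4) therefore gives

$$C\|u\|_2\ge c(nh)^{-1/2}+\lambda[g_0,g_0]-O_p(n^{-1/2}).$$

The last term is negligible because $h\to0$, and the theorem follows. ∎

## 7. The role of the boundary conditions.

On an interval, Silverman assumes that the periodic extension of $g_0$ is smooth, and this does not imply (2.3). His proof uses the convergence of the series (5.7) of his paper, which expresses the $L^2$ continuity of $v\mapsto[g_0,v]$. As the proof below shows, that continuity is equivalent to (2.3). The corresponding boundary effect for smoothing splines was found by Rice and Rosenblatt (1981). Part (ii) of the next theorem follows the usual converse argument for Tikhonov regularization.

**THEOREM 7.1.** *Suppose that $\Omega=[0,1]$ and $g_0\in H^{2m}(\Omega)$, with no boundary conditions assumed. Suppose that $\lambda\to0$ and $n\lambda^{1/m}\to\infty$.*

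(i) *The estimate exists with probability tending to one, and*

$$\begin{aligned}\sup|\hat g-g_0|^2&=O_p(n^{-1}\lambda^{-1/m}+\lambda),\\ \int(\hat g-g_0)^2f_0&=O_p(n^{-1}\lambda^{-1/2m}+\lambda^{(2m+1)/2m}),\\ \|\hat g-g_0\|_S^2&=O_p(n^{-1}\lambda^{-(2m+1)/2m}+\lambda^{1/2m}).\end{aligned}$$

*In particular both consistency assertions of Theorem 5.1 remain true.*

(ii) *If (5.2) holds for $\lambda=n^{-2m/(4m+1)}$, then $g_0$ satisfies (2.3).*

REMARKS. The sequence in (ii) meets all of Silverman's conditions on $\lambda$. His theorem therefore fails on the interval for every $g_0$ which violates (2.3).

PROOF. Again put $u=\hat g-g_0$. By (2.1) and (2.2),

$$A'(g_0)v=\lambda\int vLg_0+\lambda B(v)-Z(v).$$

Lemma 3.1 gives $\lambda\|B\|_*\le Ch^{m+1/2}$, and also $\lambda\le h^{m+1/2}$. Lemmas 3.2 and 4.1, with $g=g_0$, now give $\|u\|_\lambda=O_p\{(nh)^{-1/2}+h^{m+1/2}\}$. Part (i) follows from Lemma 3.1 and the inequality $\|u\|_S^2\le C\lambda^{-1}\|u\|_\lambda^2$.

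For the sequence in (ii) we have $(nh)^{-1}=\lambda^2$ and $n^{-1/2}=o(\lambda)$, and (i) shows that $\sup|u|$ and $\|u\|_S$ tend to zero in probability. If (5.2) holds, there is a constant $M$ such that $P(\|u\|_2\le M\lambda)\ge\frac12$ for all large $n$. Fix $v\in S$ and divide (6.1) by $\lambda$ to obtain

$$|[g_0,v]|\le C\lambda^{-1}\|u\|_2\|v\|_2+o_p(1),$$

with $C$ independent of $v$. The left side is a constant, so $|[g_0,v]|\le CM\|v\|_2$. By (2.2), $B$ is then continuous in the $L^2$ norm. It vanishes on the smooth functions of compact support in $(0,1)$, which are dense in $L^2$, and so $B=0$. ∎

The uniform and Sobolev rates can also fail, even when the periodic extension of $g_0$ is infinitely differentiable. Take $D=d/dx$ on $[0,1]$, $g_0(x)=\sin2\pi x+\text{constant}$, and $\lambda=h^2=n^{-2/5}$. Theorem 8.1 would give $\sup|u|=O_p(h^{3/2-\varepsilon})$ for every $\varepsilon>0$, and $\|u\|_S=O_p(h)$.

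Apply (6.1) to $v(x)=(1-x/t)_+$, where $0<t\le h$. Here $[g_0,v]\to-2\pi$, $Z(v)=O_p(h^3)$, $[u,v]=\{u(0)-u(t)\}/t$ and $[v,v]=1/t$. Thus, with probability tending to one,

$$h^2\le h^2\min\{2t^{-1}\sup|u|,\ t^{-1/2}\|u\|_S\}+Ct\sup|u|.$$

The choice $t=h$ gives $\sup|u|\ge ch$. The choice $t=h^{3/2}$, together with the bound $\sup|u|=O_p(h)$ from (i), gives $\|u\|_S\ge ch^{3/4}$. Both inequalities hold with probability tending to one, and each contradicts the corresponding rate.

## 8. Discussion.

The argument is short because the norm $\|\cdot\|_\lambda$ serves three purposes at once. Its bound on point evaluation gives the size of the random error, which removes the need for eigenvalues. The same bound gives a ball on which $A$ is uniformly convex, which removes the need for a truncated functional or a preliminary proof of consistency. Finally, the norm controls each of the three errors of interest. The shift by $\lambda\phi$ is needed only for the term $o_p(\lambda)$ in (5.3); the choice $\phi=0$ already gives (5.1) and (5.2).

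No claim is made that the uniform rate (5.1) is the best possible. The Gaussian approximation in Section 9 of Silverman (1982) is a separate result and has not been considered here.
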